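\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\mb}{\mathrm{mb}}
\newcommand{\casc}[1]{\overline{\mathrm{asc}}(#1)}

\title{A short proof of the formula for directional Markov blankets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a probabilistic graphical model, two sets of variables $B$ and $D$ may have many minimal separators.
Cohen and Parmentier proved that exactly one of them is nearest to $B$, and that it is obtained by taking two successive Markov blankets in a set.
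We give a short, self-contained proof of this theorem and of their characterization of Markov blankets in a set.
It rests on one observation: a search along open trails is unaffected when the conditioning set is changed at vertices that the search does not visit.
A single argument covers directed and undirected models with arbitrary evidence.
It needs neither moral graphs nor graphoid axioms, and it obtains minimality and uniqueness from the same inclusion.
\end{abstract}

\noindent\textbf{\textit{Keywords}} Markov blanket, d-separation, minimal separator, probabilistic graphical models

\section{Introduction}
\label{sec:intro}

In a graphical model on a graph $G=(V,A)$, the Markov blanket of a set $B$ consists of the variables one has to observe so that the others carry no further information on $B$.
\citet{CP19} extend this notion in two ways, in the presence of a set $E$ of variables that are already observed.
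The \emph{Markov blanket of $B$ in $C$}, written $\mb_C(B|E)$, answers the same question when only the variables of $C$ are considered.
The \emph{Markov blanket of $B$ in the direction of $D$}, written $\mb(B\to D|E)$, is the minimal separator of $B$ and $D$ that lies nearest to $B$.
Their main theorem says that the latter exists and is unique whenever $B$ and $D$ can be separated, and that
\[
\mb(B\to D|E)=\mb_{\mb_U(B|E)}(D|E).
\]
Here $U=V$ if $G$ is undirected, and $U$ consists of $B\cup D\cup E$ and its ascendants if $G$ is directed.

\begin{ex}\emph{The role of $U$ and of the two blankets.}
Consider the arcs $p\to b\to x\to d$ and $b\to c\leftarrow d$, with $B=\{b\}$, $D=\{d\}$ and $E=\emptyset$.
The set $\{x\}$ separates $b$ and $d$, but the larger set $\{x,c\}$ does not.
This lack of monotonicity is the difficulty of the directed case.
The usual blanket of $b$ is $\{p,x,c,d\}$.
Its blanket in $U=\{p,b,x,d\}$ is the separator $\{p,x\}$, and the blanket of $d$ in $\{p,x\}$ is the minimal separator $\{x\}$.
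\end{ex}

In this paper, \emph{we prove the theorem by comparing the sets of vertices that can be reached under two conditioning sets.}
If two conditioning sets agree on the vertices reached under both, then the same vertices are reached under each.
This fact has a four-line proof and does most of the work.
It shows that blankets in a set exist, that the formula above gives a separator, and that this separator is minimal and is the only solution.
Trails are rerouted once and concatenated once, and the undirected case needs no proof of its own.

Section~\ref{sec:prelim} fixes the notation and compares our proof with earlier ones.
Section~\ref{sec:set} treats the Markov blanket in a set, and Section~\ref{sec:dir} the directional Markov blanket.
Theorems~\ref{theo:set} and~\ref{theo:dir} carry the same numbers as in \citet{CP19}, and Theorem~\ref{theo:strong} extends their Theorem~3.

\section{Preliminaries on separation in graphical models}
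\label{sec:prelim}

\subsection{Graphs}

The graph $G=(V,A)$ is finite, and is either undirected or directed and acyclic.
A \emph{trail} is a sequence $v_0,\dots,v_k$, with $k\geq 0$, in which consecutive vertices are adjacent.
Vertices may be repeated.
It is an $X$-$Y$ trail if $v_0\in X$ and $v_k\in Y$.

In a directed graph, $v_i$ is a \emph{v-structure} of the trail if $0<i<k$ and $v_{i-1}\to v_i\leftarrow v_{i+1}$.
This is a property of the position $i$, and conditions on the vertices of a trail are always meant position by position.
We write $\casc{X}$ for the set of vertices from which a directed path, possibly of length zero, leads to $X$.
In an undirected graph, trails have no v-structures, and we put $\casc{X}=V$ by convention.
In both cases,
\begin{equation}\label{eq:inside}
\text{a trail whose extremities and v-structures are in $\casc{X}$ lies in $\casc{X}$.}
\end{equation}
Indeed, in a directed graph, any other vertex is the tail of an arc of the trail, and following the trail in that direction while its arcs point forward leads to an extremity or a v-structure.

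\subsection{Separation and separators}

A trail is \emph{active} given $Z$ if its v-structures are in $\casc{Z}$ and its other vertices, extremities included, are outside $Z$.
We write $X\perp Y|Z$, and say that $Z$ \emph{separates} $X$ from $Y$, if no $X$-$Y$ trail is active given $Z$.
This is ordinary separation in undirected graphs and d-separation in directed ones.\footnote{Forbidding repeated vertices gives the same relation. If $v_i=v_j$ with $i<j$ in an active trail, delete $v_{i+1},\dots,v_j$. If the merged vertex is not a v-structure, then one of $v_i$ and $v_j$ was not, so it is outside $Z$. If it is a v-structure, then following the old trail forward from $v_i$ leads by a directed path to a v-structure, at $v_j$ at the latest, so it is in $\casc{Z}$. The shorter trail is therefore active.}
The three sets may overlap.
In particular, $X\perp Y|Z$ is equivalent to $X\setminus Z\perp Y\setminus Z\,|\,Z$, and it implies $X\cap Y\subseteq Z$ because of the trails of length zero.

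Suppose that each variable takes at least two values.
For disjoint $X$ and $Y$, the relation $X\perp Y|Z$ holds if and only if the variables in $X$ and in $Y$ are independent given those in $Z$ under every distribution that factorizes on $G$ \citep[Chapters 3 and 4]{KF09}.
As in \citet{CP19}, this classical fact serves only to turn the definition of a blanket into a statement about $G$.
Our proofs use no other external result.

A \emph{separator} between $B$ and $D$ given $E$ is a set $S\subseteq V\setminus(B\cup D)$ such that $B\perp D|S\cup E$.
It is \emph{minimal} if none of its proper subsets is a separator.
We thus make explicit a convention of \citet{CP19}: separators avoid $B\cup D$, and likewise blankets of $B$ avoid $B$.
No disjointness is assumed between $B$, $C$, $D$ and $E$.

\subsection{Literature review}

\citet{CP19} reach their formula through five lemmas and two corollaries on separators, which come on top of their results on blankets in a set.
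Their main steps are proved once for undirected graphs and once for directed graphs.

A second proof can be assembled from classical results.
The blanket in a set is unique because d-separation satisfies the graphoid axioms \citep{Pearl88,PP10}.
Minimal d-separators lie among the ascendants of the sets to be separated \citep{AC96,TPP98}, where the moralization theorem of \citet{LDLL90} turns them into separators of an undirected graph.
In such a graph, minimal separators form a lattice \citep{Esc72}, and one of them is closest to a given side \citep{KK98}.
\citet{SSR20} take this road for adjustment sets.
Without building the moral graph, \citet{ZL19} find a minimal d-separator by two linear time searches, and \citet{WR24} show that, for two vertices, this is the only minimal separator that is nearest in a sense defined through paths.

Several of our ingredients come from the literature.
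Open trails are the trajectories of the Bayes-ball algorithm of \citet{Sha98}; see also \citet{Kos02}.
Shachter identifies the requisite observations as the observed vertices that the ball visits, which is the idea of~\eqref{eq:partial} below, and he notes that whether a vertex is visited does not depend on whether it is observed.
Lemma~\ref{lem:local} extends this remark to two arbitrary conditioning sets.
\citet[Theorem~3.2]{AAZ22} obtain a related statement from the compositional graphoid axioms.
Lemma~\ref{lem:open} is known: it merges the open trail criterion with a rerouting argument that goes back to the inducing paths of \citet{VP90} and appears as Lemma~1 of \citet{CP19}.
The three items of Theorem~\ref{theo:strong} are modeled on Remark~1 of the latter paper, and the concatenation that proves item~(ii) is the one used for its Theorem~3.

Our contribution is to show that these two lemmas suffice.
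Lemma~\ref{lem:open}, which we prove by a single construction, is all that we keep of the moralization theorem.
Lemma~\ref{lem:local} replaces the verification of the graphoid axioms, the structure theory of minimal separators, and the separate arguments for minimality and for uniqueness.
The proof of Theorem~\ref{theo:dir} does not even use the fact that minimal separators lie in $U$.

\section{Markov blanket in a set}
\label{sec:set}

We start with the notion in terms of which the main theorem is stated.

\begin{de}\label{de:set}
Let $B,C,E\subseteq V$.
The \emph{Markov blanket of $B$ in $C$ given $E$} is a set $\mb_C(B|E)\subseteq C\setminus B$ such that, for every $N\subseteq C\setminus B$,
\[
B\perp C\setminus(B\cup N)\,|\,N\cup E \quad\Longleftrightarrow\quad \mb_C(B|E)\subseteq N .
\]
We write $\mb(B|E)$ when $C=V$.
\end{de}

\begin{theo}[\citealp{CP19}]\label{theo:set}
For all $B,C,E\subseteq V$, exactly one set satisfies Definition~\ref{de:set}, namely
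\[
\mb_C(B|E)=\big\{v\in C\setminus B\ :\ B\not\perp v\,|\,E\cup\big(C\setminus(B\cup\{v\})\big)\big\}.
\]
\end{theo}

\subsection{Preliminary lemmas on open trails}

A trail $v_0,\dots,v_k$ is \emph{open} given $Z$ if, for every $i<k$,
\[
v_i\in Z\quad\Longleftrightarrow\quad v_i\text{ is a v-structure.}
\]
Nothing is required of the last vertex.
Let $R_X(Z)$ be the set of last vertices of the trails that start in $X$ and are open given $Z$.

\begin{lem}\label{lem:open}
For all $X,Y,Z\subseteq V$, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $X\perp Y|Z$.
\item $R_X(Z)\cap Y\subseteq Z$.
\item No $X$-$Y$ trail has its v-structures in $\casc{X\cup Y\cup Z}$ and its other vertices outside $Z$.
\end{enumerate}
\end{lem}

\begin{proof}
An active $X$-$Y$ trail violates (c), and an open trail that ends outside $Z$ is active.
Hence (c) implies (a), and (a) implies (b).

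Now take a trail that violates (c), and let $T=X\cup Y\cup Z$.
Replace each v-structure $c\notin T$ by the round trip $c\to\dots\to t\leftarrow\dots\leftarrow c$ along a shortest directed path from $c$ to $T$.
The only v-structure of this piece is $t\in T$, and its other vertices are outside $T$.
So the new trail has its v-structures in $T$ and its other vertices outside $Z$.
It goes from $X\setminus Z$ to $Y\setminus Z$; take a shortest segment of it that still does.
No inner vertex of this segment is in $(X\cup Y)\setminus Z$, so its v-structures are in $Z$.
The segment is therefore open given $Z$, and (b) fails.
\end{proof}

Two sets $Z$ and $Z'$ \emph{agree on} $W$ if $Z\cap W=Z'\cap W$.

\begin{lem}\label{lem:local}
If $Z$ and $Z'$ agree on $R_X(Z)\cap R_X(Z')$, then $R_X(Z)=R_X(Z')$, and $Z$ and $Z'$ separate $X$ from the same sets.
\end{lem}

\begin{proof}
We show by induction on $k$ that a trail $v_0,\dots,v_k$ that starts in $X$ and is open given one of the two sets is open given both.
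There is nothing to prove for $k=0$.
For $k>0$, the trail $v_0,\dots,v_{k-1}$ is open given both by induction, so $v_{k-1}\in R_X(Z)\cap R_X(Z')$.
The one remaining condition, which concerns $v_{k-1}$, is thus the same for $Z$ and $Z'$.
The claim on separation follows from Lemma~\ref{lem:open}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{theo:set}}

The set $E$ is fixed from now on.
For any $X,C\subseteq V$, let
\begin{equation}\label{eq:partial}
\partial_X(C)=(C\setminus E)\cap R_X(C\cup E).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:set}]
Only $C\setminus B$ matters, so assume that $C\cap B=\emptyset$.
Let $N\subseteq C$, and let $\Delta=C\setminus(N\cup E)$ be the set on which $N\cup E$ and $C\cup E$ differ.
Then
\begin{align*}
B\perp C\setminus N\,|\,N\cup E
&\iff R_B(N\cup E)\cap\Delta=\emptyset\\
&\iff R_B(C\cup E)\cap\Delta=\emptyset
\iff \partial_B(C)\subseteq N .
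\end{align*}
The first equivalence is Lemma~\ref{lem:open}.
The second holds because, if either reached set misses $\Delta$, the two are equal by Lemma~\ref{lem:local}.
The third is~\eqref{eq:partial}.
Hence $\partial_B(C)$, and no other set, satisfies Definition~\ref{de:set}.
Taking $N=C\setminus\{v\}$ gives the formula.
\end{proof}

\begin{coro}\label{coro:shrink}
For all $X,C\subseteq V$, we have $\mb_C(X|E)=\partial_X(C\setminus X)$.
Moreover, $R_X(\partial_X(C)\cup E)=R_X(C\cup E)$, and $\partial_X(C)\cup E$ and $C\cup E$ separate $X$ from the same sets.
\end{coro}

\begin{proof}
The first claim has just been proved.
The others are Lemma~\ref{lem:local}, since $\partial_X(C)\cup E$ and $C\cup E$ agree on $R_X(C\cup E)$.
\end{proof}

\section{Directional Markov blanket}
\label{sec:dir}

Fix $B,D,E\subseteq V$ and let $U=\casc{B\cup D\cup E}$, so that $U=V$ in an undirected graph.
All separators in this section are between $B$ and $D$ given $E$.

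\begin{de}\label{de:dir}
The \emph{Markov blanket of $B$ in the direction of $D$ given $E$}, written $\mb(B\to D|E)$, is a minimal separator $M$ such that
\begin{equation}\label{eq:nearest}
M\perp D\,|\,S\cup E\quad\text{for every separator $S$.}
\end{equation}
\end{de}

\begin{theo}[\citealp{CP19}]\label{theo:dir}
If a separator exists, then exactly one set satisfies Definition~\ref{de:dir}, namely
\[
\mb(B\to D|E)=\mb_{\mb_U(B|E)}(D|E).
\]
The inner blanket is $\mb(B|E)$ if $G$ is undirected, and $\mb_{\casc{B\cup D\cup E}}(B|E)$ if $G$ is directed.
\end{theo}

Section~\ref{sub:main} proves this theorem.
As a by-product, Section~\ref{sub:alt} recovers the alternative definition given in Proposition~2 of \citet{CP19}.
It plays no part in the proof of the theorem.

\begin{prop}[\citealp{CP19}]\label{prop:alt}
A minimal separator $M$ satisfies~\eqref{eq:nearest} if and only if $S\perp B\,|\,M\cup E$ for every minimal separator $S$.
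\end{prop}

\subsection{Proof of Theorem~\ref{theo:dir}}
\label{sub:main}

We prove a more general statement.
Its set $C$ is allowed to meet $D$, which saves us from constructing a first separator inside $U$.
Its set $S$ is allowed to leave $U$, as~\eqref{eq:nearest} requires.

\begin{theo}\label{theo:strong}
Let $C\subseteq U$ satisfy $B\perp D|C\cup E$, and put $K=\partial_B(C)$ and $M=\partial_D(K)$.
Let $S$ be any set such that $B\perp D|S\cup E$ and $S\cap U\subseteq C$.
Then
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $B\perp D|M\cup E$;
\item $K\perp D|S\cup E$, and in particular $M\perp D|S\cup E$;
\item if $S\perp D|M\cup E$, then $M\subseteq S$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Apply Corollary~\ref{coro:shrink} with $X=B$ to pass from $C$ to $K$, and with $X=D$ to pass from $K$ to $M$.

(ii) Let $Z=S\cup E$, and suppose that a trail $Q$ from some $v\in K$ to $D$ is active given $Z$.
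Then $v\in U\setminus Z$.
By definition of $K$, some $B$-$v$ trail $P$ is open given $C\cup E$.
By~\eqref{eq:inside}, $P$ lies in $U$.
Since $Z\cap U\subseteq C\cup E$, it meets $Z$ only at v-structures.
So $P$ followed by $Q$ is a $B$-$D$ trail with its v-structures in $U\cup\casc{Z}=\casc{B\cup D\cup Z}$ and its other vertices outside $Z$.
By Lemma~\ref{lem:open}(c), this contradicts $B\perp D|Z$.

(iii) By Lemma~\ref{lem:open}(b), item (ii) and the hypothesis of (iii) give
\[
M\cap R_D(S\cup E)\subseteq S\cup E
\qquad\text{and}\qquad
S\cap R_D(M\cup E)\subseteq M\cup E .
\]
Hence $S\cup E$ and $M\cup E$ agree on $R_D(S\cup E)\cap R_D(M\cup E)$.
The definition of $M$, Corollary~\ref{coro:shrink} and Lemma~\ref{lem:local} now give
\[
M\subseteq R_D(K\cup E)=R_D(M\cup E)=R_D(S\cup E).
\]
Therefore $M=M\cap R_D(S\cup E)\subseteq S\cup E$, and $M\subseteq S$ because $M$ avoids $E$.
\end{proof}

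\begin{proof}[Proof of Theorem~\ref{theo:dir}]
Let $S_0$ be a separator, and take $C=U\setminus B$.
As $S_0$ avoids $D$, the relation $B\perp D|S_0\cup E$ forces $B\cap D\subseteq E$.
Thus $D\subseteq C\cup E$, and $B\perp D|C\cup E$ holds trivially.
Theorem~\ref{theo:strong} therefore applies, with any separator as $S$.
Item (ii) for $S_0$ forces $K\cap D\subseteq E$ in the same way, so $K\cap D=\emptyset$.
By Corollary~\ref{coro:shrink}, $K=\mb_U(B|E)$ and $M=\mb_K(D|E)$.

The set $M$ avoids $B\cup D$, so it is a separator by (i), and it satisfies~\eqref{eq:nearest} by (ii).
Let $S$ be a separator that either is contained in $M$ or itself has property~\eqref{eq:nearest}.
In both cases $S\perp D|M\cup E$, so $M\subseteq S$ by (iii).
The first case shows that $M$ is minimal, and the second that no other minimal separator has property~\eqref{eq:nearest}.
\end{proof}

\begin{rem}
Let $C\subseteq U$ be any separator.
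The last paragraph applies unchanged to the separators contained in $C$.
It shows that $\mb_{\mb_C(B|E)}(D|E)$ is the only minimal separator $M\subseteq C$ such that $M\perp D|S\cup E$ for every separator $S\subseteq C$.
This is Theorem~3 of \citet{CP19}.
The condition $M\subseteq C$ is left implicit there, and uniqueness needs it: on the undirected path $b,x,y,d$ with $B=\{b\}$, $D=\{d\}$, $E=\emptyset$ and $C=\{y\}$, both $\{x\}$ and $\{y\}$ have the other properties.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:alt}}
\label{sub:alt}

\begin{proof}
Every minimal separator $T$ lies in $U$.
Indeed, a $B$-$D$ trail that is active given $(T\cap U)\cup E$ lies in $U$ by~\eqref{eq:inside}, and hence is active given $T\cup E$.
So $T\cap U$ is a separator.

Next, any two minimal separators $S$ and $T$ satisfy
\begin{equation}\label{eq:dual}
S\perp D\,|\,T\cup E\quad\Longleftrightarrow\quad T\perp B\,|\,S\cup E .
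\end{equation}
By symmetry, it is enough to prove the direct implication.
Let $C=S\cup T\subseteq U$.
By the left-hand side, $C\cup E$ and $T\cup E$ agree on $R_D(T\cup E)$.
Lemma~\ref{lem:local} then shows that $C$ is a separator and that $\partial_D(C)=\partial_D(T)$.
This last set is a separator by Corollary~\ref{coro:shrink}, so it equals $T$.
Theorem~\ref{theo:strong}(ii), with $B$ and $D$ exchanged, gives the right-hand side.

By~\eqref{eq:dual}, the condition of the proposition says that $M\perp D|S\cup E$ for every minimal separator $S$.
This follows from~\eqref{eq:nearest}.
Conversely, it gives $M\perp D|M^*\cup E$ for $M^*=\mb(B\to D|E)$.
Then $M^*\subseteq M$ by Theorem~\ref{theo:strong}(iii) with $C=U\setminus B$.
By minimality $M=M^*$, which satisfies~\eqref{eq:nearest}.
\end{proof}

\end{document}
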